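# Worst-Case Optimal Restarts When Only the Hardness Distribution Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wörz and Lorenz proved that restarts lower the expected runtime of a randomized algorithm whose runtime is long-tailed and satisfies certain regularity conditions. Their experiments on stochastic local search (SLS) concern a different quantity, the *hardness*. This is the expected runtime conditioned on a random modification of the input.

We determine what the hardness distribution alone guarantees. For every such distribution and every fixed setup cost per run, we find the exact minimax expected cost of black-box strategies, where the worst case is taken over all solvers with that hardness. Explicit random cutoffs come arbitrarily close to this value. It follows that a useful strategy can be guaranteed at every setup cost if and only if the hardness is heavy-tailed. For long-tailed hardness, one strategy, depending only on the hardness distribution and the setup cost, strictly lowers every moment of order $k\ge1$ for all these solvers. Deterministic cutoffs can guarantee an improvement at every setup cost if and only if the tail of the hardness is not $O(t^{-2})$. This condition fails for all lognormal distributions.

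## 1 Introduction

The performance of an SLS solver depends on how its input is written. Wörz and Lorenz [15] studied this effect with the procedure Alfa, which adds a random set $L$ of implied clauses to a formula and then calls the solver. They conjectured from their experiments that the resulting distribution is lognormal, or at least long-tailed. Their main theorem reads as follows.

> Let the runtime $X$ be positive and long-tailed, with continuous density $f$ and hazard rate $r$. Suppose that $\mathrm E[X]=\infty$, or that $r(t)$ and $t^2f(t)$ both have limits as $t\to\infty$. Then some fixed cutoff lowers the expected runtime.

Three obstacles separate this theorem from its application.

**(1)** A cutoff acts on the runtime $X$, whereas the experiments estimate the distribution of the hardness $H=\mathrm E[X\mid L]$. The hypotheses do not pass from $H$ to $X$. For example, unbiased random rounding of a lognormal $H$ to a power of two gives a runtime that is not long-tailed.

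**(2)** A fixed formula has finitely many modifications, so its hardness can be long-tailed only approximately. The Johnson SB distributions proposed in the journal version [9] also have bounded support.

**(3)** Generating a new set $L$ takes time, and the theorem does not charge for it.

We therefore ask what can be guaranteed from the distribution of $H$ alone, if each run has a setup cost $c\ge0$.

### 1.1 Our Contributions

**The Exact Guarantee.** For every positive random variable $H$, the minimax expected cost over all solvers of hardness $H$ is
$$\lambda_c(H)=\inf\Big\{\ell>c \;\Big|\; \mathrm E[\min(H,t)]<(\ell-c)\big(1-e^{-t/\ell}\big)\text{ for some }t>0\Big\}$$
(Theorem 8). The upper bound uses independent random cutoffs. The lower bound covers all black-box schedules, including those that know the runtime distribution, suspend and resume runs, or reuse a modification.

**When Restarts Are Useful.** If $\mu=\mathrm E[H]$ is finite, one strategy improves all solvers of hardness $H$ if and only if
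$$\mathrm E[(H-t)^+]>\mu e^{-t/(c+\mu)}\quad\text{for some }t>0$$
(Theorem 11). This holds for every $c$ precisely when $H$ is heavy-tailed (Corollary 12). The guarantee survives approximation in distribution, so it also applies to bounded approximations of a lognormal law (Corollary 13).

**All Moments at Once.** If $H$ is long-tailed, one strategy lowers all moments of order $k\geq1$ for all solvers of hardness $H$ (Theorem 14). No density or limit condition is needed.

**The Need for Randomization.** A deterministic cutoff sequence that improves all solvers of hardness $H$ exists for every $c$ if and only if $\sup_t t^2\Pr[H>t]=\infty$. For lognormal hardness with a large enough location parameter, no such sequence exists even when $c=0$ (Theorem 15).

### 1.2 Related Work and Differentiation

Luby, Sinclair, and Zuckerman [10] showed that fixed cutoffs are optimal when the runtime distribution is known. Criteria for their usefulness were given by Lorenz [8] and by Eliazar and Reuveni [2, 3]. Nikitin and Belan [12] derived sufficient conditions from medians and moments of the runtime, allowing setup costs.

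For $c=0$ and finite mean, the criterion of [2] says that no cutoff is useful exactly when $X$ is "new better than used in expectation". This property implies the classical HNBUE inequality $\mathrm E[(X-t)^+]\le\mu e^{-t/\mu}$ [7]. Hence the mere removal of the regularity conditions from [15] follows from known facts, and we do not claim it as new. By Jensen's inequality, the same goes for the implication (iv)$\Rightarrow$(ii) of Theorem 11 when $c=0$. The cutoff obtained in this way depends on the unknown runtime distribution.

Klar and Müller [6] characterize ageing classes of this kind by expected residual lifetimes at random times. The idea of testing such inequalities with random cutoffs belongs to that line of work. Our contributions are the minimax theorem and its consequences, the simultaneous improvement of all moments, and the separation from deterministic cutoffs.

The closest algorithmic model is that of Zamir [16], who also starts from a conditional expected runtime. He achieves expected cost $O(e^{\mathrm E[\ln H]})$ for $H\ge 1$, without knowing the distribution of $H$. See [13, 1] for further universal strategies. Bounds that lose a constant factor cannot in general decide whether restarting beats not restarting. We assume that the distribution of $H$ is known and lose no factor.

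Two tools are borrowed. Our cutoff density is the ski-rental density of Karlin, Manasse, McGeoch, and Owicki [5], with a freely chosen right endpoint. The lower bound uses a monotone form of Strassen's coupling theorem [14, 11].

## 2 Preliminaries

**Definition 1.** A *solver* is a pair $(L,X)$ of a random modification $L$ and a runtime $X\ge0$. Its *hardness* is $\mathrm E[X\mid L]$, which we assume to lie in $(0,\infty)$ almost surely. A solver *has hardness $H$* if $\mathrm E[X\mid L]$ is distributed as $H$. Fresh modifications are independent, and runs are independent given their modifications.

Taking $L=X$ recovers the setting in which the runtime distribution itself is given. Throughout, we write
$$\mu:=\mathrm E[H],\qquad M(t):=\mathrm E[\min(H,t)],\qquad G(t):=\mathrm E[(H-t)^+].$$
Then $M(t)+G(t)=\mu$, and $M(t)/t\to0$ as $t\to\infty$. By the inequalities of Jensen and Markov, every solver of hardness $H$ satisfies, for $t>0$ and $k\ge1$,
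$$\mathrm E[\min(X,t)]\le M(t),\quad \Pr[X>t]\le \frac{M(t)}t,\quad \mathrm E[(X-t)^+]\ge G(t),\quad \mathrm E[X^k]\ge \mathrm E[H^k]. \tag{1}$$

**Definition 2.** A *restart strategy* is a sequence of cutoffs $\tau_1,\tau_2,\ldots\in(0,\infty]$, possibly random but independent of the runs. Run $i$ uses a fresh modification, costs $c+\min(X_i,\tau_i)$, and succeeds if $X_i\le\tau_i$. We write $Z$ for the total cost up to the first success, and set $Z=\infty$ if there is none. The strategy is *useful* if $\mathrm E[Z]<c+\mu$.

If the cutoffs are independent copies of $\tau$ and $\Pr[X\le\tau]>0$, summing a geometric series gives
$$\mathrm E[Z]=\frac{c+\mathrm E[\min(X,\tau)]}{\Pr[X\le\tau]}. \tag{2}$$
Both numerator and denominator are averages over $\tau$. So if (2) is smaller than some number, the same holds for some fixed cutoff, which may depend on the solver.

Our lower bound applies to a larger class of procedures.

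**Definition 3.** A *schedule* partitions the runs $1,2,\ldots$ into groups, each of which shares one fresh modification. It also specifies nondecreasing functions $a_i\colon[0,\infty)\to[0,\infty)$ with $a_i(0)=0$ and
$$\sum_i\big(a_i(w')-a_i(w)\big)\le w'-w\qquad\text{for } w\le w'.$$
Here $a_i(w)$ is the effort given to run $i$ when the total cost is $w$. A run that has been started succeeds once $a_i(w)\ge c+X_i$. All choices may be random, independently of the modifications and runtimes. The cost $Z$ and usefulness are defined as before.

A black-box procedure observes only whether a run has succeeded, and it stops at the first success. Every such procedure, adaptive or not, is therefore a schedule. For parallel procedures, $Z$ is the total work.

**Definition 4** ([4]). A positive random variable $H$ is *heavy-tailed* if $\mathrm E[e^{\theta H}]=\infty$ for all $\theta>0$. It is *long-tailed* if $\Pr[H>x]>0$ for all $x$ and $\Pr[H>x+y]/\Pr[H>x]\to1$ as $x\to\infty$, for all $y>0$.

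If $H$ is long-tailed and $\theta>0$, then $\Pr[H>x+1]\ge e^{-\theta/2}\Pr[H>x]$ for large $x$. Iterating gives
$$\lim_{x\to\infty}e^{\theta x}\Pr[H>x]=\infty\qquad\text{for all }\theta>0. \tag{3}$$
In particular, long-tailed variables are heavy-tailed.

## 3 Design of the Randomized Restart Strategy Ramp

A solver can defeat a fixed cutoff by often finishing just after it. We avoid this by drawing the cutoff from the density
$$p_{\ell,t}(u):=\frac{e^{u/\ell}}{\ell\,(e^{t/\ell}-1)},\qquad 0<u<t.$$

> **Algorithm 1:** $\mathrm{Ramp}(\ell,t)$
>
> Repeat until a solution is found:
> 1. Draw $U$ uniformly from $(0,1)$ and set $\tau:=\ell\ln\big(1+U(e^{t/\ell}-1)\big)$.
> 2. Generate a fresh modification $L$.
> 3. Run the solver on the modified instance for time at most $\tau$.

The cost of this strategy can be bounded in terms of the single number $M(t)$.

**Lemma 5.** *Let $\ell>c$ and $t>0$ satisfy $M(t)<(\ell-c)(1-e^{-t/\ell})$. On every solver of hardness $H$, the strategy $\mathrm{Ramp}(\ell,t)$ has*
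$$\mathrm E[Z]\le c+\frac{M(t)}{1-e^{-t/\ell}}<\ell .$$

*Proof.* Put $\beta:=1-e^{-t/\ell}$. For $0\le x\le t$, integration gives
$$\Pr[\tau<x]=\frac{e^{-(t-x)/\ell}-e^{-t/\ell}}{\beta},\qquad \mathrm E[\min(x,\tau)]=\int_0^x\frac{1-e^{-(t-u)/\ell}}{\beta}\,\mathrm du=\frac x\beta-\ell\Pr[\tau<x].$$
Neither left-hand side changes when $x$ grows beyond $t$. Thus
$$\mathrm E[\min(x,\tau)]+\ell\Pr[\tau<x]=\frac{\min(x,t)}{\beta}\qquad\text{for all }x\ge0 .$$
Let $\pi:=\Pr[X\le\tau]$ and $\delta:=\ell-c-M(t)/\beta>0$. Averaging the identity over $X$ and using (1), we obtain
$$c+\mathrm E[\min(X,\tau)]\le c+\frac{M(t)}\beta-\ell(1-\pi)=\ell\pi-\delta .$$
The left side is nonnegative, so $\pi>0$. Now (2) gives $\mathrm E[Z]\le\ell-\delta/\pi\le\ell-\delta$. ∎

*Remark.* The experiments in [15] record the mean $\bar X$ of 100 runs on one modification. By symmetry, $\mathrm E[X_1\mid\bar X]=\bar X$, so (1) also holds with $\bar X$ in place of $H$. Lemma 5 therefore applies to the distribution of $\bar X$ without any correction for noise.

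## 4 The Exact Cost of Restarts for a Given Hardness

This section shows that Lemma 5 is optimal.

**Definition 6.** A number $\ell>c$ is *admissible* if $M(t)<(\ell-c)(1-e^{-t/\ell})$ for some $t>0$. We write $\lambda_c(H)$ for the infimum of the admissible numbers.

The expression $(\ell-c)(1-e^{-t/\ell})=(1-c/\ell)\int_0^te^{-u/\ell}\,\mathrm du$ is continuous and increasing in $\ell>c$, with limit $t$. Moreover, $M(t)<t$ for large $t$. Hence $\lambda_c(H)$ is finite, and the admissible numbers form the open interval $(\lambda_c(H),\infty)$.

To construct a worst-case solver, we spread the hardness out into a memoryless runtime. The spreading has to be monotone, so that a failed run never makes its modification look more promising. Let $Q_H$ denote the quantile function of $H$, and let $U,V$ be independent and uniform on $(0,1)$.

**Lemma 7** (cf. [14, 11]). *Let $Y\ge0$ be integrable with $\mathrm E[\min(Y,t)]\le M(t)$ for all $t\geq0$. Then there is a Borel function $q\colon(0,1)^2\to[0,\infty)$, nondecreasing in both arguments, such that $q(U,V)$ is distributed as $Y$ and*
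$$\int_0^1q(u,v)\,\mathrm dv\le Q_H(u)\quad\text{for almost all }u.$$

A proof is included in the appendix. We can now prove the main result.

**Theorem 8.** *Let $H$ be a positive, real-valued random variable, let $c\ge0$, and let $\lambda:=\lambda_c(H)$.*

*(a) For every $\ell>\lambda$ there is a $t$ such that $\mathrm{Ramp}(\ell,t)$ has $\mathrm E[Z]<\ell$ on every solver of hardness $H$.*

*(b) There is a solver of hardness $H$ on which every schedule has $\mathrm E[Z]\ge\lambda$.*

*Proof.* Part (a) is Lemma 5. Part (b) is trivial if $\lambda=c$, so assume $\lambda>c$.

We first construct the solver. Define $Y\ge0$ by $\Pr[Y>y]=(1-c/\lambda)e^{-y/\lambda}$ for $y\ge0$. Since $\lambda$ is not admissible,
$$\mathrm E[\min(Y,t)]=(\lambda-c)(1-e^{-t/\lambda})\le M(t)\qquad\text{for all }t\geq 0.$$
Take $q$ from Lemma 7 and set
$$L:=U,\qquad X:=q(U,V)+Q_H(U)-\int_0^1q(U,v)\,\mathrm dv .$$
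Then $\mathrm E[X\mid L]=Q_H(U)$, so this solver has hardness $H$. Also, $X\ge q(U,V)$ almost surely. Runs on the same modification share $U$ and use independent copies of $V$.

Next, fix a schedule and condition on its random choices. Put
$$\psi(a):=\Pr[c+Y>a]=\begin{cases}1,&a<c,\\ (1-c/\lambda)\,e^{-(a-c)/\lambda},&a\ge c.\end{cases}$$
The functions $g_a(u):=\Pr[c+q(u,V)>a]$ are nonnegative and nondecreasing in $u$, and $\mathrm E[g_a(U)]=\psi(a)$. For a group $I$ of runs sharing a modification, repeated use of Chebyshev's association inequality gives
$$\Pr\big[c+X_i>a_i(w)\text{ for all }i\in I\big]\ge \mathrm E\Big[\prod_{i\in I}g_{a_i(w)}(U)\Big]\ge\prod_{i\in I}\psi(a_i(w)).$$
For infinite $I$ this follows by taking limits. Different groups are independent, so
$$\Pr[Z\ge w]\ge\Psi(w):=\prod_{i\geq 1}\psi(a_i(w)). \tag{4}$$

It remains to bound the integral of $\Psi$. Let $\chi(a):=1-\frac1\lambda\int_0^a\psi$. Then $\chi(a)=1-a/\lambda$ for $a<c$, and $\chi(a)=\psi(a)$ for $a\ge c$. In particular, $0\le\chi\le\psi$. The functions $a_i$ are Lipschitz and satisfy $\sum_{i\le n}a_i'\le1$ almost everywhere. For each $n$ and almost every $w$, we therefore have
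$$-\frac{\mathrm d}{\mathrm dw}\prod_{i\le n}\chi(a_i(w))=\frac1\lambda\sum_{i\le n}a_i'(w)\,\psi(a_i(w))\prod_{j\le n,\ j\ne i}\chi(a_j(w))\le\frac1\lambda\prod_{i\le n}\psi(a_i(w)).$$
Integrate over $[0,w]$, use $\chi(0)=1$ and $\chi\le\psi$, and let $n\to\infty$. Together with (4), this yields
$$\lambda\big(1-\Psi(w)\big)\le\int_0^w\Psi(s)\,\mathrm ds\le \mathrm E[Z].$$
If $\mathrm E[Z]$ is finite, then $\Psi(w)\to0$ by (4), so $\mathrm E[Z]\ge\lambda$. Averaging over the random choices of the schedule completes the proof. ∎

It is natural to compare $\lambda_c(H)$ with the best cost of a fixed cutoff when the runtime equals the hardness. By (2), this cost is
$$\ell^*_c(H):=\inf_{s:\ \Pr[H\le s]>0}\frac{c+M(s)}{\Pr[H\le s]}.$$

**Proposition 9.** *We always have $\ell_c^*(H)\le\lambda_c(H)\le2\ell_c^*(H)$. The factor $2$ is best possible for $c=0$.*

*Proof.* For the first inequality, apply Theorem 8(a) and the observation after (2) to the solver $X=H$.

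For the second, fix $s$ with $p:=\Pr[H\le s]>0$ and put $b:=\mathrm E[H\mathbf 1_{\{H\le s\}}]\le ps$. Then $M(s)=b+(1-p)s\ge b/p$, and $M(t)\le b+(1-p)t$ for all $t$. Choose $\ell:=2(c+M(s))/p$ and $t:=p\ell$. Since $p-p^2/2<1-e^{-p}\le p$,
$$(\ell-c)(1-e^{-p})>\ell\Big(p-\frac{p^2}2\Big)-cp=(1-p)t+pM(s)\ge M(t).$$
So $\ell$ is admissible.

Finally, let $c=0$. Let $H$ equal $1$ with probability $p\in(0,1)$, and otherwise a constant so large that $\mu\ge2/p$. Then $\ell_0^*(H)\le1/p$ and $M(t)=\min\{t,\ p+(1-p)t,\ \mu\}$. Put
$$\ell:=\frac{p}{p+(1-p)\ln(1-p)}\le\frac2p .$$
The function $\ell(1-e^{-t/\ell})$ is at most $\min\{t,\mu\}$, and the maximum of $\ell(1-e^{-t/\ell})-(1-p)t$ equals $p$. Thus $\ell$ is not admissible, and $\lambda_0(H)\ge\ell=(2-o(1))/p$ as $p\to0$. ∎

For lognormal hardness with a large shape parameter, asymptotically nothing is lost.

**Proposition 10.** *Let $c=0$, and let $\ln H$ be normal with mean $m$ and variance $\sigma^2$. As $\sigma\to\infty$,*
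$$\lambda_0(H)\sim\ell_0^*(H)\sim\sqrt{2\pi}\,\sigma\, e^{m-\sigma^2/2},\qquad\text{and hence}\qquad \frac{\mu}{\lambda_0(H)}\sim\frac{e^{\sigma^2}}{\sqrt{2\pi}\,\sigma}.$$

*Proof.* By scaling, assume $m=0$. Let $\Phi$ be the standard normal distribution function. We use $\Phi(-z)\le e^{-z^2/2}/(\sqrt{2\pi}z)$ for $z>0$, which is asymptotically tight as $z\to\infty$.

For $t:=e^{-\sigma^2}$ we have
$$t-M(t)=t\,\Phi(-\sigma)-e^{\sigma^2/2}\Phi(-2\sigma)\sim\frac{e^{-3\sigma^2/2}}{2\sqrt{2\pi}\,\sigma}.$$
The number $\ell:=t^2/(2(t-M(t)))\sim\sqrt{2\pi}\,\sigma e^{-\sigma^2/2}$ is admissible, because $\ell(1-e^{-t/\ell})>t-t^2/(2\ell)=M(t)$.

For the lower bound, write $s=e^{-\sigma z}$ and note that $M(s)\ge s\Phi(z)$. If $z\ge\sigma/4$, then
$$\frac{M(s)}{\Pr[H\le s]}\ge\Phi(\sigma/4)\sqrt{2\pi}\,e^{-\sigma^2/2}\cdot ze^{(z-\sigma)^2/2}.$$
The last factor is at least $\sigma-2$: this is clear for $z\ge\sigma-2$, and otherwise the factor is at least $e^2\sigma/4$. If $z<\sigma/4$, the ratio is at least $M(e^{-\sigma^2/4})\ge e^{-\sigma^2/4}/2$, which is of larger order. Proposition 9 now gives the claim. ∎

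## 5 Restarts Are Useful for Heavy-Tailed Hardness

Comparing $\lambda_c(H)$ with the cost $c+\mu$ of an uninterrupted run gives an exact criterion.

**Theorem 11.** *Let $H$ be positive and $c\ge0$. If $\mu<\infty$, the following statements are equivalent.*

*(i) One restart strategy is useful for all solvers of hardness $H$.*

*(ii) Every solver of hardness $H$ has a useful fixed cutoff.*

*(iii) Every solver of hardness $H$ has a useful schedule.*

*(iv) $G(t)>\mu e^{-t/(c+\mu)}$ for some $t>0$.*

*For $t$ as in (iv), $\mathrm{Ramp}(c+\mu,t)$ saves at least $G(t)-\mu e^{-t/(c+\mu)}$ in expectation on every such solver. If $\mu=\infty$, then (i)–(iii) hold.*

*Proof.* If $\lambda_c(H)<c+\mu$, then Theorem 8(a) gives (i), and the observation after (2) gives (ii). This includes the case $\mu=\infty$. Each of (i) and (ii) implies (iii), and (iii) implies $\lambda_c(H)<c+\mu$ by Theorem 8(b).

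Let $\mu<\infty$. Then $\lambda_c(H)<c+\mu$ means that $c+\mu$ is admissible. Since $M=\mu-G$, this is (iv). With $\beta:=1-e^{-t/(c+\mu)}\le1$, Lemma 5 bounds the saving from below by
$$\mu-\frac{M(t)}\beta=\frac{G(t)-\mu e^{-t/(c+\mu)}}{\beta}.\qquad∎$$

**Corollary 12.** *Statements (i)–(iii) hold for every $c\ge0$ if and only if $H$ is heavy-tailed. If $H$ is long-tailed and $\mu<\infty$, then $\mathrm{Ramp}(c+\mu,t)$ saves at least $(1-o(1))\,G(t)$ as $t\to\infty$, uniformly over all solvers of hardness $H$.*

*Proof.* If $\mu=\infty$, both sides of the equivalence hold. So let $\mu<\infty$. If (iv) fails for some $c$, then $\Pr[H>t+1]\le G(t)\le\mu e^{-t/(c+\mu)}$ for all $t>0$, and $H$ is not heavy-tailed.

Conversely, suppose $\mathrm E[e^{\theta H}]<\infty$ for some $\theta>0$. Then $G(t)=O(e^{-\theta t})$, so $G(t)\le\mu e^{-\theta t/2}$ for all $t$ beyond some $t_0>0$. On $[0,t_0]$, the convexity of $G$ gives
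$$G(t)\le\mu-\frac{tM(t_0)}{t_0}\le\mu e^{-\eta t},\qquad \eta:=\frac{M(t_0)}{\mu t_0}>0 .$$
Hence (iv) fails once $1/(c+\mu)\le\min\{\theta/2,\eta\}$.

The last claim follows from Theorem 11, the bound $G(t)\ge\Pr[H>t+1]$, and (3). ∎

The theorem of [15] is contained in statement (ii) for $c=0$, $L=X$, and long-tailed $X$. The next corollary shows that an approximate heavy tail is enough.

**Corollary 13.** *Let $c\ge0$, and let the positive variables $H_n$ converge in distribution to a positive, heavy-tailed $H$. There are $\ell$ and $t$ such that, for all large $n$, $\mathrm{Ramp}(\ell,t)$ is useful for every solver of hardness $H_n$.*

*Proof.* By Corollary 12 and Theorem 8(b), there is an $\ell<c+\mu$ that is admissible for $H$. Let $t$ witness this. We have $\mathrm E[\min(H_n,t)]\to M(t)$, and $\liminf \mathrm E[H_n]\ge\mu$ by Fatou's lemma. For large $n$, Lemma 5 thus applies to $H_n$ and gives $\mathrm E[Z]<\ell<c+\mathrm E[H_n]$. ∎

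A lower mean need not imply lower higher moments. For long-tailed hardness, all of them can be lowered together.

**Theorem 14.** *Let $H$ be long-tailed and $c\ge0$. There is a restart strategy, depending only on $c$ and the distribution of $H$, such that every solver $(L,X)$ of hardness $H$ satisfies*
$$\mathrm E[Z^k]<\mathrm E[(c+X)^k]\qquad\text{for all real }k\ge1 .$$

*Proof.* The first cutoff $\tau$ has density $p_{\ell,t}$, and all later cutoffs equal $s$. We choose $s$, $\ell$, and $t$ in this order.

Take $s$ with $\rho:=M(s)/s<1$. By (1), the cost incurred after a failed first run is stochastically at most $W:=(c+s)N$, where $\Pr[N>n]=\rho^n$ for integers $n\ge0$. With $W$ independent of $(X,\tau)$, it therefore suffices to bound the moments of
$$Z':=\begin{cases}c+X,&X\le\tau,\\ c+\tau+W,&X>\tau.\end{cases}$$
Fix $\theta_1>0$ with $A:=\mathrm E[e^{\theta_1W}]<\infty$. The inequality $x^k\le(k/\theta_1)^ke^{\theta_1x}$ gives $\|W\|_k\le Ak/\theta_1$ for $k\ge1$.

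Next, take $\ell>\mathrm E[W]$. Let $D_y$ be an exponential variable of mean $\ell$ conditioned to be less than $y$, independent of $W$. For $0<y\le t$, this is the law of $y-\tau$ given $\tau<y$. The variables $D_y$ increase stochastically with $y$, and $\mathrm E[D_y]\to\ell$. Choose $y_0$ with $\mathrm E[D_{y_0}]>\mathrm E[W]$. The function $\theta\mapsto \mathrm E[e^{\theta(W-D_{y_0})}]$ has a negative derivative at $0$. So there is a $\theta_0\in(0,\theta_1]$ with
$$\mathrm E\big[e^{\theta(W-D_y)}\big]\le1\qquad\text{for }0\le\theta\le\theta_0\text{ and }y\ge y_0 . \tag{5}$$

Finally, put $C:=c+2/\theta_0+A/\theta_1$. By (3), we can take $t\ge2y_0$ so large that
$$\Pr[H>t+1]>A(c+t)e^{-t/(2\ell)}\qquad\text{and}\qquad\Pr[H>eCk]>e^{-k}\ \text{ for all }k\ge\theta_0t/2. \tag{6}$$

We first treat $1\le k\le\theta_0t/2$. Condition on $X$ and put $y:=\min(X,t)$. If $\tau\ge y$, then $Z'=c+y$. Given $\tau<y$, the variable $Z'$ is distributed as $c+y+W-D_y$. We use $(1+z)^k\le e^{kz}$ for $z\ge-1$ in two cases.

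- If $y\ge t/2$, then $k/(c+y)\le\theta_0$. So (5) gives $\mathrm E[(c+y+W-D_y)^k]\le(c+y)^k$.
- If $y<t/2$, then $\Pr[\tau<y]\le e^{-t/(2\ell)}$. On this event $Z'\le c+t+W$, and $\mathrm E[(c+t+W)^k]\le A(c+t)^k$.

Averaging over $X$ gives
$$\mathrm E[Z^k]\le \mathrm E\big[(c+\min(X,t))^k\big]+A(c+t)^ke^{-t/(2\ell)} .$$
On the other hand, convexity and (1) give
$$\mathrm E[(c+X)^k]\ge \mathrm E\big[(c+\min(X,t))^k\big]+k(c+t)^{k-1}G(t).$$
Since $G(t)\ge\Pr[H>t+1]$, the first inequality in (6) proves the claim in this range.

Now let $k\ge1$ and $k>\theta_0t/2$. Then $\|Z\|_k\le c+t+\|W\|_k\le Ck$. By (1) and the second inequality in (6),
$$\mathrm E[(c+X)^k]\ge \mathrm E[H^k]\ge(eCk)^k\Pr[H>eCk]>(Ck)^k\ge \mathrm E[Z^k].\qquad∎$$

## 6 The Limits of Deterministic Cutoffs

By Theorem 11(ii) and Corollary 12, each solver of heavy-tailed hardness has its own useful fixed cutoff. We now show that there need not be a common one, even if the cutoff may change from run to run. Put
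$$\kappa(H):=\sup_{t>0}\frac{t\,G(t)}{M(t)} .$$

**Theorem 15.**

*(a) Let $H=\gamma+H_0$, where $\gamma\ge0$, $H_0$ is positive, and $c+\gamma>\kappa(H_0)$. Then every deterministic sequence of cutoffs $t_1,t_2,\ldots$ with $t_1<\infty$ has $\mathrm E[Z]>c+\mu$ on some solver of hardness $H$.*

*(b) If $\ln H_0$ is normal with mean $m$ and variance $\sigma^2$, the hypothesis of (a) holds whenever $c+\gamma>e^{m+3\sigma^2/2}$.*

*(c) Let $H$ be positive. A deterministic restart strategy that is useful for all solvers of hardness $H$ exists for every $c\ge0$ if and only if $\sup_{t>0} t^2\Pr[H>t]=\infty$.*

*Proof.* (a) Let $M_0$ and $G_0$ denote the functions $M$ and $G$ of $H_0$. Since $\kappa(H_0)$ is finite, so is $\mu$. Let $j$ be the first index with $t_j>\gamma$. If there is no such index, the solver $X=H$ never succeeds. If $t_j=\infty$, then $j>1$, and the same solver wastes its first run before paying $c+\mu$ in expectation.

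Otherwise, put $s:=t_j-\gamma$ and take $r>s$. Let $L:=H_0$. If $H_0\ge r$, set $X':=H_0$. If $H_0<r$, let $X'$ equal $r$ with probability $H_0/r$ and $0$ otherwise. The runtime
$$X:=\gamma+\frac srX'+\Big(1-\frac sr\Big)H_0$$
has hardness $H$ and exceeds $\gamma$. So all runs before the $j$-th fail, and run $j$ costs at least $c+\gamma$.

With probability $M_0(r)/r$ we have $X'\ge r$, and then $X>t_j$. In that event run $j$ costs $c+\gamma+s$, and any later successful run costs at least $c+\gamma$. Therefore
$$\mathrm E[Z]\ge c+\gamma+(s+c+\gamma)\frac{M_0(r)}r .$$
As $r\downarrow s$, the right side tends to
$$c+\gamma+M_0(s)+(c+\gamma)\frac{M_0(s)}s>c+\gamma+M_0(s)+G_0(s)=c+\mu .$$
Any $r$ close enough to $s$ gives the required solver.

(b) We have $t(x-t)^+\le x\min(x,t)$ for $x>0$. Apply Chebyshev's association inequality, under the size-biased law of $H_0$, to the increasing function $x$ and the nonincreasing function $\min(x,t)/x$. This gives
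$$t\,G_0(t)\le \mathrm E[H_0\min(H_0,t)]\le\frac{\mathrm E[H_0^2]}{\mathrm E[H_0]}\,M_0(t)=e^{m+3\sigma^2/2}M_0(t).$$

(c) Suppose $\Pr[H>t]\le K/t^2$ for all $t>0$. Then $\mu<\infty$ and $tG(t)\le K$. Also, $M(t)\ge\min(t,1)M(1)$. Hence $\kappa(H)\le\max(K,\mu)/M(1)$, and (a) with $\gamma=0$ applies for all large $c$. A strategy with $t_1=\infty$ is never useful.

Conversely, suppose the supremum is infinite. By (1) and (2), a fixed cutoff $t$ with $M(t)<t$ guarantees
$$\mathrm E[Z]\le\frac{c+M(t)}{1-M(t)/t}.$$
This settles the case $\mu=\infty$. If $\mu<\infty$, the bound is less than $c+\mu$ as soon as $tG(t)>(c+\mu)M(t)$. There are arbitrarily large such $t$, because $tG(t)\ge t^2\Pr[H>2t]$ and $M(t)\le\mu$. ∎

## 7 Conclusion

The hardness distribution and the setup cost determine exactly what black-box restarts can guarantee. Heavy tails are the precise condition for an improvement at every setup cost, and long tails allow all moments of order at least one to be improved together. For lognormal hardness, such a guarantee can require random cutoffs.

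We have not proved the conjectures of [15, 9] on the hardness of Alfa. Our upper bounds apply to Alfa in terms of its hardness distribution, whatever that distribution is. The solvers in our lower bounds are abstract random processes, and it is open whether concrete SLS solvers come close to them on actual formulas.

We also charged the same setup cost for every run. If a new run on an old modification is cheaper than one on a fresh modification, the upper bounds remain valid, but we do not know the exact minimax cost. The same question is open for wall-clock time on several processors.

## A Proof of Lemma 7

We use the transfer argument from the theory of majorization and then pass to a limit.

Let $Q_Y$ be the quantile function of $Y$. For $p\in(0,1)$ and $t:=Q_Y(p)$,
$$\int_0^pQ_Y=\mathrm E[\min(Y,t)]-(1-p)t\le M(t)-(1-p)t\le\int_0^pQ_H. \tag{7}$$
The inequality between the two integrals extends to $p=1$ by monotone convergence.

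Fix $n$. Let $P_i$ be the law of $Q_Y(U)$ given $U\in(\frac{i-1}n,\frac in]$, and let $h_i$ be the average of $Q_H$ over this interval. Then $h_1\le\dots\le h_n$, and only $h_n$ can be infinite. Consider the doubly stochastic matrices $(A_{ij})$ for which the laws $K_i:=\sum_jA_{ij}P_j$ have two properties:

- $K_1,\dots,K_n$ are stochastically nondecreasing.
- Their means $m_i$ satisfy $m_1+\dots+m_k\le h_1+\dots+h_k$ for all $k$.

These matrices form a compact set, which contains the identity by (7). Choose one that minimizes $\sum_im_i^2$.

We claim that $m_i\le h_i$ for all $i$. Otherwise, let $i$ be the first index with $m_i>h_i$. Then $i\ge2$, the constraint for $k=i-1$ is strict, and $m_{i-1}\le h_{i-1}\le h_i<m_i$. Replace $K_{i-1}$ and $K_i$ by
$$(1-\varepsilon)K_{i-1}+\varepsilon K_i\qquad\text{and}\qquad\varepsilon K_{i-1}+(1-\varepsilon)K_i .$$
For small $\varepsilon>0$, this preserves all constraints and decreases $\sum_im_i^2$, a contradiction.

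Let $q_n(u,\cdot)$ be the quantile function of $K_{\lceil nu\rceil}$. Then $q_n$ is nondecreasing in both arguments, and $q_n(U,V)$ is distributed as $Y$. It follows that $(1-u)(1-v)\,q_n(u,v)\le \mathrm E[Y]$. By a diagonal argument, some subsequence converges at every rational point of $(0,1)^2$.

Let $q$ be the pointwise lower limit of this subsequence. It is finite, Borel, and nondecreasing in both arguments, and hence continuous almost everywhere. By monotonicity, the subsequence converges to $q$ at every continuity point of $q$. Thus $q(U,V)$ is distributed as $Y$.

Finally, $\int_0^1q_n(u,v)\,\mathrm dv\le h_{\lceil nu\rceil}$. As $n\to\infty$, the right side tends to $Q_H(u)$ at every continuity point $u$ of $Q_H$. Fatou's lemma gives $\int_0^1q(u,v)\,\mathrm dv\le Q_H(u)$ at these points. ∎
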